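# Lower bounds for vectorized step sizes in online non-convex learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiang and Liu identify river pollution sources by an online gradient method that uses one step size per coordinate, followed by a Euclidean projection. Their feasible set is a box. This paper determines how far their guarantee extends to other convex bodies in $\mathbb R^d$, for a fixed step-size vector and for general losses that are bounded together with three derivatives. If the body is a product over the groups of coordinates sharing a step size, $O(\delta^{-2})$ oracle calls reduce the projected gradient to $\delta$. On every other convex body with $d\ge10$, every randomized algorithm needs $\Omega(\delta^{-(d-9)/2})$ calls, whereas exhaustive search takes $O(\delta^{-d/2})$. On the Euclidean ball, lowering one of $d$ unit step sizes by one percent makes the number of calls exponential in $d$, already at a small constant tolerance. The lower bounds carry over to the local regret.

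## 1. Introduction

A river pollution source is described by its released mass, location and release time. These quantities have very different scales, so it is natural to give each its own step size. They may also be linked by prior information, such as an observed arrival time or a bound on the total mass released by several facilities. This paper studies whether separate step sizes and such linking constraints can be used together.

### 1.1 Vectorized Step Sizes

Hazan, Singh and Zhang (2017) introduce the local regret and minimize it by projected gradient descent on the average of the last $w$ losses. Huang, Jiang and Liu (2020) replace the scalar step size by a vector, both in their algorithm, called ATGD, and in the projected gradient that defines the regret. For $N$ periods and tolerance $\delta$, their Theorem 3.2 gives local regret $O((\delta+1/w)^2N)$ with $O(N/(w\delta^2))$ gradient steps. Their application takes place on a box. However, the algorithm and the supporting propositions are formulated for a general convex set, on which a point with zero projected gradient exists by Brouwer's theorem.

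It is classical that a scaled step followed by a Euclidean projection can fail to descend (Bertsekas, 1982; Gafni and Bertsekas, 1984). That observation concerns one iteration rule. It leaves open whether another algorithm could achieve the same guarantee.

### 1.2 Oracle Lower Bounds

Three lines of work are relevant.

1) *Stationary points.* Lower bounds are proved by Carmon et al. (2020) and by Hollender and Zampetakis (2023). They cannot exceed the $O(\delta^{-2})$ cost of gradient descent.

2) *Fixed points.* Hirsch, Papadimitriou and Vavasis (1989) obtain exponential bounds for arbitrary maps by hiding the fixed point at the end of a long tube. Chen and Teng (2007) treat randomized algorithms, and Rubinstein (2016) treats constant Euclidean accuracy.

3) *Min-max problems.* Daskalakis, Skoulakis and Zampetakis (2021) and Bernasconi et al. (2024) prove hardness by tying two players together with a growing number of constraints. Bernasconi et al. (2026) give a recent exponential query bound for min-max optimization.

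These results do not cover the present problem. Here the field is the gradient of one loss multiplied by a positive diagonal matrix, which may be close to the identity. Moreover, the feasible set is prescribed and may have only one constraint.

### 1.3 Contributions and Organization

1. A dichotomy is proved for all convex bodies and fixed step-size vectors in dimension $d\ge14$. An $O(\delta^{-2})$ oracle bound holds exactly when the body is a product over the groups of equal step sizes. Otherwise the optimal exponent lies between $(d-9)/2$ and $d/2$.
2. On the unit ball, $(c/\delta)^{(1-\varepsilon)d/2}$ calls are needed for large $d$ and $\delta\le c$, provided that the step sizes lie in $[\varepsilon,1]$ and two of them differ by at least $\varepsilon$. The constant $c$ depends only on $\varepsilon$.
3. For $N\ge2w$, a constant fraction of these costs must be paid per window to bring the local regret below $\delta^2N/16$.

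The hard losses have the smoothness properties used by Huang et al., but they are not advection-dispersion losses. The results therefore limit the general framework and do not contradict its use on a box.

Section 2 gives the setting, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 returns to source identification and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and the operator norm of derivatives. Entrywise product and division are written $\otimes$ and $\oslash$. A convex body is a compact convex set with nonempty interior, and $\Pi_{\mathcal F}$ is the Euclidean projection onto $\mathcal F$.

Throughout, $\mathcal F\subset\mathbb R^d$ is a convex body of diameter at most $\Delta$. The step-size vector is $\eta\in[\eta_0,1]^d$ with $\eta_0>0$, and $H=\operatorname{diag}(\eta)$.

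### 2.2 Problem Settings

Let $\mathcal L$ be the class of $C^3$ functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,3$ have norm at most $1$ on $\mathcal F$. These functions satisfy the boundedness and Lipschitz conditions of Huang et al. with all constants equal to $1$.

**Definition 2.1** (Huang et al., Definitions 2.2 and 2.7). The *projected gradient* is
$$\nabla_{\mathcal F,\eta}\Psi(x)=\big(x-\Pi_{\mathcal F}[x-\eta\otimes\nabla\Psi(x)]\big)\oslash\eta .$$
A point $x\in\mathcal F$ is *$\delta$-stationary* if this vector has norm at most $\delta$. In period $n$, the learner chooses $x^n\in\mathcal F$, after which $\Psi^n\in\mathcal L$ is revealed. With $\Psi^n=0$ for $n\le0$ and $1\le w\le N$, the *local regret* is
$$\mathfrak R_w(N)=\sum_{n=1}^N\|\nabla_{\mathcal F,\eta}F^n_w(x^n)\|^2,\qquad F^n_w=\frac1w\sum_{i=0}^{w-1}\Psi^{n-i}.$$

An *oracle call* at a point of $\mathbb R^d$ returns the value, gradient and Hessian there of every loss revealed so far. All other computation is free. For a single loss, let $Q(\delta)$ be the least number of calls with which a randomized algorithm finds a $\delta$-stationary point of every $\Psi\in\mathcal L$ with probability at least $2/3$.

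**Definition 2.2.** The pair $(\mathcal F,\eta)$ is *$(\delta,q)$-hard* if, under some distribution on $\mathcal L$, every algorithm making at most $q$ calls finds a $\delta$-stationary point with probability at most $1/2$. In that case $Q(\delta)>q$.

### 2.3 Properties of Feasible Sets

**Definition 2.3.** Group the coordinates according to the value of $\eta_i$. The body $\mathcal F$ *splits* if it is a Cartesian product with one factor for each group. The *tilt* $\omega(u)$ of a unit vector $u$ is the tangent of the angle between $u$ and $H^{-1}u$.

With a scalar step size, every body splits. With pairwise distinct step sizes, only boxes do.

**Proposition 2.4.** *The body $\mathcal F$ fails to split if and only if some boundary point has a unique outer unit normal $u$ and $\omega(u)>0$.*

The lower bound uses a nearly flat piece of the boundary.

**Definition 2.5.** Translate a boundary point to the origin, and let $u$ be an outer unit normal there. For $\gamma,\varrho\in(0,1]$, the body is *$(\gamma,\varrho)$-flat* at this point if:

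(i) all outer unit normals at boundary points of norm at most $\varrho$ are within $\gamma$ of $u$;

(ii) for each $\sigma\in(0,\varrho]$, there is a smooth $\varphi_\sigma:u^\perp\to\mathbb R$, with derivatives of orders $1,2,3$ of norm at most $\gamma$, such that $|\tau+\varphi_\sigma(z)|\le\gamma$ whenever $z\in u^\perp$ and $\sigma(\tau u+z)$ is a boundary point of norm at most $\varrho$.

**Proposition 2.6.** *Let $\gamma\in(0,1]$. At a boundary point with a unique normal, every convex body is $(\gamma,\varrho)$-flat for some $\varrho>0$. For the unit ball, $\varrho$ can be chosen independently of $d$.*

Both propositions are proved in Appendix A.

## 3. The Algorithms

After period $n$, ATGD with constant step sizes starts from $x^n$ and repeats
$$x\leftarrow\Pi_{\mathcal F}[x-\eta\otimes\nabla F^n_w(x)]$$
until $x$ is $\delta$-stationary for $F_w^n$. The result is $x^{n+1}$. The first theorem is the guarantee of Hazan et al. and Huang et al., applied factor by factor.

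**Theorem 3.1.** *If $\mathcal F$ splits, then $Q(\delta)\le1+4/(\eta_0\delta^2)$. Moreover, ATGD has local regret at most $(\delta+2/w)^2N$ and takes at most $6N/(\eta_0w\delta^2)$ gradient steps.*

On an arbitrary body, exhaustive search remains available.

**Theorem 3.2.** *Put $\bar Q=(1+2\Delta/\sqrt{\eta_0\delta})^d$. For every $\mathcal F$, $Q(\delta)\le\bar Q$. If $w\ge1/\delta$, local regret at most $(5\delta/\eta_0)^2N$ can be attained with at most $\bar QN/(\delta w)$ calls.*

The proofs are in Appendix B.

## 4. The Lower Bound

The main theorem shows that one tilted piece of boundary forces nearly exhaustive search.

**Theorem 4.1.** *Given an integer $m\ge2$ and $\eta_0,\omega_0,\Delta>0$, there are $\gamma,c>0$ with the following property. Let $k\ge1$ be an integer and $d\ge(m+3)k+5$. Suppose that $\mathcal F$ is $(\gamma,\varrho)$-flat at a point whose normal has tilt at least $\omega_0$. Then, for every $0<\delta\le c\varrho^2$, the pair $(\mathcal F,\eta)$ is $(\delta,q)$-hard with*
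$$q=(c\varrho^2/\delta)^{(m-1)k/2}.$$

Two choices of $m$ and $k$ give the bounds announced above.

**Theorem 4.2.** *(i) Suppose that $d\ge10$ and $\mathcal F$ does not split. There is $c=c(\mathcal F,\eta)>0$ such that $(\mathcal F,\eta)$ is $\big(\delta,(c/\delta)^{(d-9)/2}\big)$-hard for all $\delta\le c$.*

*(ii) For each $\varepsilon\in(0,1)$, there are $c>0$ and $d_0$ such that the following holds. Let $\mathcal F$ be the unit ball in dimension $d\ge d_0$, and let $\eta\in[\varepsilon,1]^d$ have two entries differing by at least $\varepsilon$. Then $(\mathcal F,\eta)$ is $\big(\delta,(c/\delta)^{(1-\varepsilon)d/2}\big)$-hard for all $\delta\le c$.*

For $d\ge14$, the exponent in (i) exceeds $2$. Hence $Q(\delta)=O(\delta^{-2})$ if and only if $\mathcal F$ splits. The same obstruction holds online.

**Theorem 4.3.** *Suppose that $(\mathcal F,\eta)$ is $(\delta,q)$-hard and $N\ge2w$. There is a random sequence of losses in $\mathcal L$, drawn before play, on which every algorithm making at most $qN/(16w)$ calls in expectation has*
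$$\mathbb E\,\mathfrak R_w(N)\ge\delta^2N/16.$$

Thus, on a fixed body that does not split, with $d\ge10$, $w\ge1/\delta$ and $N\ge2w$, the cost of local regret $O(\delta^2N)$ lies between constant multiples of
$$\frac Nw\,\delta^{-(d-9)/2}\qquad\text{and}\qquad\frac Nw\,\delta^{-(d+2)/2}$$
as $\delta\to0$. The proofs are in Appendix C.

**Remark 4.4.** Theorem 4.1 remains true if the algorithm may also choose $\alpha\in(0,1]$ and have its output judged with step sizes $\alpha\eta$. Backtracking by a common factor therefore does not help.

## 5. Example and Application

The lower bound needs a moderate dimension, but ATGD itself can already fail with three unknowns.

**Example 5.1.** For any $\alpha\in(0,1/4]$, let
$$\mathcal F=\{x\in[-1,1]^3:x_1\le x_2\},\qquad\eta=\alpha(1,4,1),\qquad\Psi=x_3(2x_1-x_2)-4x_1+x_2 .$$
After a gradient step from $(s,s,y)$, the first coordinate exceeds the second by $\alpha(8-6y)>0$, and their mean is $s+\alpha y$. The projection therefore returns to the face $x_1=x_2$. The iteration is $(s,y)\mapsto(s+\alpha y,\ y-\alpha s)$, clipped to $[-1,1]^2$.

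This map preserves the condition $s^2+y^2\ge1$: either the norm increases, or a coordinate is clipped to $\pm1$. Under that condition, one of $s,y$ moves by at least $\alpha/2$. To see this, use the symmetry under quarter turns to assume $s,y\ge0$. Then $y$ moves that far if $s\ge1/2$, and $s$ does otherwise. Hence, starting from $(1,1,0)$, the projected gradient always has norm at least $1/2$. The inner loop never terminates for $\delta<1/2$, however small $\alpha$ is.

In source identification, suppose that a bound on total mass defines a facet of the feasible set. By Proposition 2.4, the set can split only if all the masses involved share one step size. Similarly, a facet coupling location and release time requires their step sizes to agree.

A decision maker can therefore equalize the step sizes within each group of linked variables. Alternatively, the projection can be taken in the norm $(\sum_i x_i^2/\eta_i)^{1/2}$, as in Duchi, Hazan and Singer (2011). A change of variables then gives the scalar algorithm. This second option changes the projected gradient, and hence the regret being measured.

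## 6. Conclusion

For general smooth losses in dimension at least $14$, the $\delta^{-2}$ guarantee for fixed vectorized step sizes extends from boxes to bodies that split, and no further. On every other body, exhaustive search is optimal up to an additive $9/2$ in the exponent. The exact exponent, the complexity in small dimensions, and the complexity for advection-dispersion losses remain open.

## Appendix A. Supplements for Section 2

**Proof of Proposition 2.4.** The tilt of $u$ vanishes exactly when $u$ is supported on one group. If $\mathcal F$ splits, its normal cones are products. A normal cone consisting of one ray is therefore supported on one group.

Conversely, a convex body is the intersection of its supporting half-spaces at the boundary points with a unique normal (Rockafellar, 1970, Theorem 18.8). If each of these half-spaces involves only one group, their intersection splits. ∎

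**Proof of Proposition 2.6.** Limits of outer normals are outer normals. Thus, given $\epsilon\in(0,1/2)$, all unit normals at sufficiently nearby boundary points are within $\epsilon$ of $u$. For two such points $\tau u+z$ and $\tau'u+z'$, the supporting inequalities give
$$|\tau-\tau'|\le\epsilon\big(|\tau-\tau'|+\|z-z'\|\big).$$
This part of the boundary therefore lies on a graph $\tau=-\varphi(z)$ with $\varphi$ being $2\epsilon$-Lipschitz. Extend $\varphi$ to $u^\perp$ with the same constant, and let $\varphi_\sigma$ be the convolution of $\varphi(\sigma\,\cdot)/\sigma$ with a fixed mollifier. The approximation error and the first three derivatives are $O_d(\epsilon)$, uniformly in $\sigma$. A small $\epsilon$ proves the first claim.

For the ball centered at $-u$, the normal at $x$ is $u+x$. Let $\varrho\le1/4$, and let $\varphi$ be $1-\sqrt{1-\|z\|^2}$ times a smooth radial cutoff equal to $1$ for $\|z\|\le\varrho$ and $0$ for $\|z\|\ge2\varrho$. For $j=1,2,3$, its $j$th derivative is $O(\varrho^{2-j})$, with absolute constants. The first three derivatives of $\varphi_\sigma=\varphi(\sigma\,\cdot)/\sigma$ are then $O(\varrho)$. It suffices to take $\varrho$ to be a small multiple of $\gamma$. ∎

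## Appendix B. Supplements for Section 3

**Proof of Theorem 3.1.** The projection acts on each factor separately, and each factor has a scalar step size. Let $\Psi\in\mathcal L$, $G=\nabla_{\mathcal F,\eta}\Psi(x)$ and $x^+=x-HG$. The projection inequality on each factor gives $\langle\nabla\Psi(x),HG\rangle\ge\langle G,HG\rangle$. Hence
$$\Psi(x^+)\le\Psi(x)-\langle G,HG\rangle+\tfrac12\|HG\|^2\le\Psi(x)-\tfrac12\eta_0\|G\|^2 .$$
Since $|\Psi|\le1$, the bound on $Q$ follows. In the online problem, the total decrease is
$$\sum_{n=1}^N\big[F_w^n(x^n)-F_w^{n-1}(x^n)\big]-F_w^N(x^{N+1})\le\frac{2N}w+1\le\frac{3N}w,$$
which bounds the number of steps.

Nonexpansiveness of the projection on each factor shows that $G$ is a $1$-Lipschitz function of $\nabla\Psi(x)$. The point $x^n$ is $\delta$-stationary for $F_w^{n-1}$, and $\|\nabla F_w^n-\nabla F_w^{n-1}\|\le2/w$. This gives the regret bound. ∎

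**Proof of Theorem 3.2.** On any body, the projected gradient is a $(1/\eta_0)$-Lipschitz function of the gradient. Call the oracle on a $\sqrt{\eta_0\delta}$-net in $\mathcal F$ with at most $\bar Q$ points. Taylor expansion then determines the gradient throughout $\mathcal F$ to within $\eta_0\delta/2$, and the projected gradient to within $\delta/2$. The projected gradient has a zero by Brouwer's theorem, so its estimate has norm at most $\delta/2$ somewhere. Every such point is $\delta$-stationary.

Online, apply this procedure to $F^n_w$ whenever $n$ is a multiple of $\lceil\delta w\rceil$, and hold the result until the next such period. Meanwhile the gradient changes by at most $2\lceil\delta w\rceil/w\le4\delta$. The projected gradient therefore stays below $5\delta/\eta_0$ in norm. The initial periods are covered because $F_w^0=0$. ∎

## Appendix C. Supplements for Section 4

Positive constants $c,C$ may change from line to line. They depend only on $m,\eta_0,\omega_0,\Delta$. A smooth map is called *tame* if its derivatives of orders $0,\dots,3$ are bounded by such a constant. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1,\infty)$.

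The proof starts from a discrete search problem and encodes it in a vector field. The field is then replaced by one of the form $\nabla A+h\nabla P$, which can be produced by a single tilted constraint.

### C.1 A routing problem

Let $\Sigma$ be an alphabet of $M$ symbols, one of which is $0$. For a permutation $\pi$ of $\Sigma^m$, put $a^*=\pi^{-1}(\mathbf 0)$. The *routes* are the pairs $(a,\pi(a))$ with $a\ne a^*$. For $0\le i\le m$, the $i$th *stop* of a route $(a,b)$ is
$$p^i=(b_1,\dots,b_i,a_{i+1},\dots,a_m).$$
A *query* $(i,p)$ returns, in lexicographic order, all routes whose $i$th stop is $p$. Call $\pi$ *good* if $a^*\ne\mathbf 0$ and every answer has at most $M$ routes.

These are the usual coordinate-by-coordinate routes (cf. Valiant, 1982). The next proof plants a second solution, in the spirit of Raz and Wigderson (1992). Chen and Teng (2007) prove a sharper bound for a related grid problem.

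**Lemma C.1.** *Let $M$ be sufficiently large in terms of $m$. For a uniformly random good $\pi$, an algorithm making at most $M^{m-1}/10$ queries outputs $a^*$ with probability at most $1/2$.*

*Proof.* First let $\pi$ be uniform among all permutations. A query $(i,p)$ concerns $M^i$ possible origins and $M^{m-i}$ possible destinations. It returns at least $M$ routes with probability at most $\binom{M^i}{M}M^{-iM}\le1/M!$. Thus $\pi$ fails to be good with probability at most $(m+1)M^m/M!+M^{-m}\le0.01$.

It suffices to consider a deterministic algorithm, defined on all route sets and respecting the query limit. Let $E$ be the route set, and delete a uniformly random route $(a',b')$ to obtain $E'$. If $\pi$ is good, the run on $E$ sees at most $M^m/10$ of the $M^m-1$ routes. The runs on $E$ and $E'$ therefore differ with probability at most $0.12$. The run on $E$ outputs $a'$ with probability at most $1/(M^m-1)\le0.01$. Hence the run on $E'$ outputs $a'$ with probability at most $0.13$.

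Exchanging the images of $a^*$ and $a'$ swaps their roles. It preserves both the distribution and $E'$. So the run on $E'$ also outputs $a^*$ with probability at most $0.13$, and the run on $E$ does so with probability at most $0.25$. Conditioning on goodness proves the lemma. ∎

### C.2 A vector field

The next construction is a smooth version of the tube of Hirsch et al. (1989). The additional property needed here is (b): the field is spanned by four gradients.

**Lemma C.2.** *Let $R\ge10$ be an integer, $M=R^k$ and $D\ge(m+3)k+3$. For each good $\pi$, there are a vector field $V$ and functions $g_1,\dots,g_4$ on $\mathbb R^D$, and a set $Z\subset\mathbb R^D$, such that:*

*(a) $V$ and each $\nabla g_j$ are tame, and $V(y)=V_0(y):=y/\sqrt{1+\|y\|^2}$ for $\|y\|\ge C_0R$, where $C_0\ge1$ depends only on $m$;*

*(b) at each point, $V$ is a linear combination of the $\nabla g_j$ with coefficients bounded by $C$;*

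*(c) $\|V\|\ge c$ outside $Z$;*

*(d) $C$ queries determine $V$ and the $g_j$ near any given point, and a fixed rule recovers $a^*$ from any point of $Z$.*

*Proof.* **Step 1: the curves.** Realize $\Sigma$ as $R^k$ points, including the origin, in the ball of radius $2R$ in $\mathbb R^k$, with mutual distances at least $2$. Such points exist by a volume comparison. Enumerate the symbols starting with $0$.

For a route $(a,b)$, let $\ell^i$ be the symbol numbered by the route's rank in the answer to $(i,p^i)$. For fixed $i$, the pair $(p^i,\ell^i)$ identifies the route. Also $\ell^0=\ell^m=0$. For $i=1,\dots,m$, make three straight moves in $(\mathbb R^k)^{m+3}$:
$$(p^{i-1},\ell^{i-1},0,0)\to(p^{i-1},\ell^{i-1},b_i,\ell^i)\to(p^i,\ell^i,b_i,\ell^i)\to(p^i,\ell^i,0,0).$$
The blocks held fixed in the first move contain $(p^{i-1},\ell^{i-1})$. Those held fixed in each of the other two contain all entries of $(p^i,\ell^i)$. Hence different routes stay at least $2$ apart during corresponding moves.

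Perform the $3m$ moves on equal subintervals of $[2R,6R]$, using the profile $\vartheta$, and remain at rest otherwise. Call the resulting path $\zeta(t)$. The *strand* of the route is
$$\xi(t)=\big(R(\cos(t/R)-1),\ R\sin(t/R),\ R,\ \zeta(t)\big),\qquad0\le t\le2\pi R,$$
padded with zeros to dimension $D$. For the route leaving $\mathbf 0$ only, replace the third coordinate by $R\vartheta(t/R-1)$. The derivatives of $\xi$ of orders $1,\dots,4$ are bounded by $C$.

The strands join smoothly into closed loops and one arc. The arc starts at the origin and ends where $\zeta=(a^*,0,0,0)$. Extend both of its ends by an open parameter interval of length $1$, moving only the first two coordinates along their circle.

Define the *angle* of a point to be the polar angle of its first two coordinates about $(-R,0)$. Distinct curve points with the same angle are at least $2$ apart. This includes the extensions, since no route ends at $\mathbf 0$ or starts at $a^*$.

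**Step 2: the field.** Let $U$ be the set of points $y$ at distance less than $1$ from a curve point $\xi(t)$ with the same angle. This curve point is unique. Locally, $t$ is $R$ times the angle up to a constant, so its derivatives of orders $1,\dots,4$ are bounded.

Put $\nu=y-\xi(t)$, and let $T=(-\sin(t/R),\cos(t/R),0,\dots,0)$. Then $\nu\perp T$, and $\nabla t$ is parallel to $T$. Choose $C_0$ so that $\|y\|<C_0R$ on $U$, and set $r=1/(32C_0)$.

Let $\bar t$ be the parameter distance travelled into an extension, with $\bar t=0$ elsewhere. For $0<\rho\le1/2$, define
$$\chi_\rho=\big(1-\vartheta(\|\nu\|^2/\rho^2)\big)\big(1-\vartheta(\bar t^{\,2}/\rho^2)\big)$$
on $U$, and $\chi_\rho=0$ outside $U$. This function is smooth, with compact support in $U$.

The *lead-in* is the initial part $-1<t\le2R$ of the arc. On it, let $\mu(t)\in[-1,1]$ be a fixed smooth nondecreasing function equal to $t$ for $|t|\le1/2$ and to $1$ for $t\ge2$. Elsewhere put $\mu=1$. Define
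$$V=(1-\chi_r)V_0+\chi_r(\nu+\mu T)-2\chi_{r/2}T,$$
$$g=\Big(y_1,\ y_2,\ \sqrt{1+\|y\|^2},\ \tfrac12\chi_{4r}\|\nu\|^2\Big).$$
Let $Z$ be the part of $U$ over the final extension.

Property (a) follows from the chain rule. For (b), note that $V_0=\nabla g_3$, and that $T$ and $\nabla t$ are bounded combinations of $\nabla g_1$ and $\nabla g_2$. On the support of $\chi_r$, also
$$\nu=\nabla g_4+\langle\nu,\xi'(t)\rangle\nabla t.$$

**Step 3: no other zeros.** If $\|y\|<r$, then $y$ lies in $U$ over the lead-in. Its curve point is its nearest point on a circle through the origin, so $\|\nu\|<r$. Consequently, if $y\notin U$ or $\|\nu\|\ge r$, then $\|y\|\ge r$ and $\|V\|=\|V_0\|\ge c$.

Now let $y\in U\setminus Z$ and $\|\nu\|<r$. Over the lead-in, $\langle y,T\rangle=R\sin(t/R)$ and $\|y\|\le1+C|t|$. Thus, when $|t|\ge r/4$ there, both $\langle V_0,T\rangle$ and $\mu$ have the sign of $t$ and modulus at least $c$. In particular, $\langle V,T\rangle\le-c$ for $t\le-r/4$. At all remaining points $\bar t\le r/4$, and there are four cases.

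1. Suppose $\|\nu\|\le r/2$. Then $V=\nu+(\mu-2\chi_{r/2})T$. Either $\|\nu\|\ge r/4$, or $\chi_{r/2}=1$ and $\langle V,T\rangle\le-1$.
2. Suppose $\|\nu\|>r/2$ over the lead-in, with $|t|\le r/4$. Then $\|\xi(t)\|\le\|\nu\|/2$, so $\langle y,\nu\rangle\ge\|\nu\|^2/2$. Hence $\langle V,\nu\rangle\ge\|\nu\|^2/4$.
3. Suppose $\|\nu\|>r/2$ over the lead-in, with $t\ge r/4$. Then $\chi_{r/2}=0$, so $\langle V,T\rangle\ge c$.
4. Suppose $\|\nu\|>r/2$ away from the lead-in. Then $\chi_{r/2}=0$, $\mu=1$ and $y_3\ge R-1$. If $\chi_r\ge3/4$, then $\langle V,T\rangle\ge1/2$. Otherwise, the third coordinate of $V$ is at least $1/(16C_0)-r=r$.

This proves (c).

**Step 4: locality.** If the angle of $y$ lies in $[2,6]$, it specifies a move. Round the blocks held fixed in that move to the nearest symbols. This identifies the only route whose tube can contain $y$. One query finds the route, and $m+1$ further queries give its strand.

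For other angles, round the $m$ position blocks to a word $p$ and query $(0,p)$ and $(m,p)$. In both cases, the answers decide whether $y\in U$ and, if so, determine the nearby curve. All cutoffs vanish near a point outside $U$. Finally, for $y\in Z$, rounding the position blocks gives $a^*$. ∎

### C.3 Reduction to three scalar functions

The next lemma combines rapid oscillation, as in convex integration, with an integral formula familiar from the construction of strict Lyapunov functions (Malisoff and Mazenc, 2009).

**Lemma C.3.** *There are tame scalar functions $A,h,P$ on $\mathbb R^D$, determined near any given point by $C$ queries, such that*
$$\langle\nabla A+h\nabla P,\,V\rangle\ge c_0\quad\text{outside }Z,$$
*where $c_0>0$ depends only on $m$.*

*Proof.* Define $v:\mathbb R^D\to\mathbb R^4$ by $v_j=\langle\nabla g_j,V\rangle$. This map is tame. Property (b) gives $\|V\|^2\le C\|v\|$, so $c\le\|v\|\le C$ outside $Z$.

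For $\theta,z\in\mathbb R^4$, put $\phi(\theta)=\sum_{j=1}^42^j\cos\theta_j$ and $f(\theta,z)=\langle\nabla\phi(\theta),z\rangle$. Define
$$I(\theta,z)=\int_0^1f(\theta+tz,z)^2\,dt,\qquad J(\theta,z)=\int_0^1(1-t)f(\theta+tz,z)^2\,dt.$$
Integration by parts gives
$$\langle\nabla_\theta J,z\rangle=I-f^2.\tag{1}$$

If $z\ne0$, then $I(\theta,z)>0$. Otherwise, by analyticity, $\phi$ would be constant on the entire line $\theta+\mathbb Rz$. But if $j$ is the largest index with $z_j\ne0$, the $j$th term of $\phi$ oscillates by $2^{j+1}$ on that line, which exceeds the total oscillation of the other terms. Periodicity and compactness therefore give $I\ge2c_0>0$ for all $\theta$ and $c\le\|z\|\le C$.

For a constant $\Lambda$, set
$$P=\Lambda^{-1}\phi(\Lambda g),\qquad h=f(\Lambda g,v),\qquad A=\Lambda^{-1}J(\Lambda g,v).$$
Then $\langle\nabla P,V\rangle=h$. By (1) and the tameness of $v$ and $V$,
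$$\langle\nabla A+h\nabla P,V\rangle\ge I(\Lambda g,v)-C/\Lambda,$$
with $C$ independent of $\Lambda$. Take $\Lambda=C/c_0$. Tameness follows because $\phi,f,J$ are periodic in $\theta$. Locality follows from (d). ∎

### C.4 Proofs of the theorems

**Proof of Theorem 4.1.** The constants $C$ below do not depend on $\gamma\le1$, which is fixed in Step 4.

**Step 1: the loss.** Place the flat point at the origin, with normal $u$ and tilt $\omega$. There is a unit vector $e\perp u$ such that
$$H^{-1}u=\langle H^{-1}u,u\rangle(u+\omega e).\tag{2}$$
Here $\langle H^{-1}u,u\rangle\ge1$ and $\omega_0\le\omega\le1/\eta_0$. Write $X=\tau u+se+y$, where $y\in\{u,e\}^\perp\cong\mathbb R^{d-2}$.

Apply Lemmas C.2 and C.3 with $D=d-2$, a uniformly random good $\pi$, and a large integer $R$. For a vector or scalar $z$, let $\psi(z)$ be the function with $\psi(0)=0$ and
$$\nabla\psi(z)=\vartheta\big(\|z\|^2/(2C_0R)^2\big)\,z .$$
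This gradient vanishes for $\|z\|\le C_0R$ and equals $z$ for $\|z\|\ge2C_0R$. Choose a smooth compactly supported $\varsigma:\mathbb R\to\mathbb R$, independent of $\pi$, with $\varsigma(s)=s$ for $|s|\le C+1$, where $C$ bounds $|h|$. Put $W(s,y)=h(y)+\varsigma'(s)P(y)$ and
$$\begin{aligned}\Phi(X)={}&A(y)+\varsigma(s)P(y)+\psi(y)+\psi(\tau)+\tfrac12s^2\\&-K(\tau+\omega s)+\omega^{-1}\varsigma\big(\tau+\varphi_\sigma(s,y)\big)W(s,y).\end{aligned}$$
Choose the constant $K$ large enough that $\partial_\tau\Phi\le-2$ whenever $\tau\le0$. Uniformly in $\sigma\le\varrho$, the second and third derivatives of $\Phi$ are bounded by $C$, as is $|\Phi(0)|$, and
$$\|\nabla\Phi(X)-X\|\le C_1R\tag{3}$$
for a constant $C_1$. Set
$$C_2=(C_1+1)/\eta_0,\qquad\sigma=\varrho/(C_2R),\qquad\Psi(x)=c_1\sigma^3\Phi(x/\sigma).$$
On $\mathcal F/\sigma$, inequality (3) gives $\|\nabla\Phi\|\le C/\sigma$ and $|\Phi|\le C/\sigma^2$. Hence $\Psi\in\mathcal L$ for a small constant $c_1$.

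**Step 2: the stationarity condition.** Suppose that $\delta\le c_1\gamma\sigma^2/2$. Let $x\in\mathcal F$ and $\alpha\in(0,1]$ be such that $G=\nabla_{\mathcal F,\alpha\eta}\Psi(x)$ has norm at most $\delta$.

The projected point $x^+=x-\alpha HG$ is within $\delta$ of $x$, so $\|\nabla\Psi(x^+)-\nabla\Psi(x)\|\le\delta$. Moreover, $H(G-\nabla\Psi(x))$ belongs to the normal cone of $\mathcal F$ at $x^+$. With $X=x^+/\sigma$, it follows that
$$\|\nabla\Phi(X)+\lambda H^{-1}u'\|\le\gamma,\tag{4}$$
where either $\lambda=0$, or $\lambda>0$ and $u'$ is an outer unit normal at $x^+$.

**Step 3: the point lies on the flat piece.** Since $0\in\mathcal F$, we have $\lambda\langle u',X\rangle\ge0$. Take the inner product of the vector in (4) with $HX$ and use (3). This gives $\eta_0\|X\|^2\le(C_1R+\gamma)\|X\|$. Therefore $\|X\|\le C_2R$, that is, $\|x^+\|\le\varrho$.

Because $u$ is an outer normal at the origin, $\tau\le0$ and hence $\partial_\tau\Phi\le-2$. By (4), $\lambda>0$, so $x^+$ is a boundary point. Flatness gives
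$$\|u'-u\|\le\gamma,\qquad|\tau+\varphi_\sigma(s,y)|\le\gamma.$$
Also, $\langle u',X\rangle\ge0$ implies $\tau\ge-\gamma C_2R\ge-R$ for small $\gamma$. Hence $\psi'(\tau)=0$ and $|\partial_\tau\Phi|\le C$.

For small $\gamma$, we have $\langle H^{-1}u',u\rangle\ge1/2$, so the $u$-component of (4) gives $\lambda\le C$. Replacing $u'$ by $u$ in (4) therefore costs at most $C\gamma$. By (2),
$$|\partial_s\Phi-\omega\,\partial_\tau\Phi|\le C\gamma,\qquad\|\nabla_y\Phi\|\le C\gamma.\tag{5}$$

**Step 4: the point reveals $a^*$.** Since $|\tau+\varphi_\sigma|\le\gamma$ and $\|\nabla\varphi_\sigma\|\le\gamma$,
$$\begin{aligned}\partial_\tau\Phi&=-K+W/\omega,\\ \partial_s\Phi&=s+\varsigma'(s)P-K\omega+O(\gamma),\\ \nabla_y\Phi&=\nabla A+\varsigma(s)\nabla P+\nabla\psi(y)+O(\gamma).\end{aligned}$$
The first inequality in (5) becomes $|s-h(y)|\le C\gamma$. For small $\gamma$, this implies $\varsigma(s)=s$, and the second inequality becomes
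$$\|\nabla A+h\nabla P+\nabla\psi(y)\|\le C\gamma.$$
Wherever $\nabla\psi(y)\ne0$, both it and $V(y)$ are positive multiples of $y$. Consequently,
$$\langle\nabla A+h\nabla P,V\rangle\le C\gamma.$$
Fix $\gamma$ small enough for the preceding steps and for $C\gamma<c_0$. Lemma C.3 then forces $y\in Z$, from which $a^*$ is recovered.

**Step 5: counting calls.** An algorithm making $q\ge1$ oracle calls can be simulated, including one more call to compute $x^+$, with at most $Cq$ routing queries. By Lemma C.1, it succeeds with probability at most $1/2$ whenever $Cq\le R^{(m-1)k}/10$.

The condition on $\delta$ in Step 2 allows $R=\lfloor c_2\varrho/\sqrt\delta\rfloor$ for a constant $c_2>0$. Choose the constant $c$ in the theorem small enough that $\delta\le c\varrho^2$ makes $R$ large enough for Lemmas C.1 and C.2, and ensures $\sqrt{c\varrho^2/\delta}\le R/(10C)$. As $(m-1)k\ge1$, the stated value of $q$ satisfies the required inequality. This proves the theorem and Remark 4.4. ∎

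**Proof of Theorem 4.2.** For (i), Propositions 2.4 and 2.6 provide a flat point with positive tilt. Apply Theorem 4.1 with $k=1$ and $m=d-8$.

For (ii), suppose that $|\eta_i-\eta_j|\ge\varepsilon$. The normal $u=(e_i+e_j)/\sqrt2$ has tilt
$$\frac{|\eta_i-\eta_j|}{\eta_i+\eta_j}\ge\frac\varepsilon2.$$
Choose $m$ with $(m-1)/(m+3)>1-\varepsilon$, and let $k=\lfloor(d-5)/(m+3)\rfloor$. Then $(m-1)k\ge(1-\varepsilon)d$ for large $d$. By Proposition 2.6, the radius $\varrho$ in Theorem 4.1 depends only on $\varepsilon$. ∎

**Proof of Theorem 4.3.** Form $L=\lfloor N/(2w)\rfloor\ge N/(4w)$ consecutive blocks of $2w$ periods. For each block, independently draw one loss from the hard distribution and repeat it throughout the block. Any remaining periods receive the zero loss. During the last $w$ periods of a block, $F_w^n$ equals that block's loss.

Let $q_j$ be the number of calls made in block $j$, and fix one of its last $w$ periods $n$. Condition on the earlier losses and on the algorithm's random seed. Stopping the algorithm before it exceeds $q$ calls in this block gives an algorithm covered by Definition 2.2. Hence
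$$\Pr(x^n\text{ is }\delta\text{-stationary for }F_w^n)\le\frac12+\Pr(q_j>q)\le\frac12+\frac{\mathbb E q_j}{q}.$$
Since $\sum_j\mathbb E q_j\le qN/(16w)\le qL/4$,
$$\mathbb E\,\mathfrak R_w(N)\ge\delta^2w\Big(\frac L2-\frac L4\Big)\ge\frac{\delta^2N}{16}.\qquad∎$$
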